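# The Optimal Completion Time of Gossip with Multiple Messages under Hard Upload Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A source must deliver a file of $k$ pieces to all users of a network of size $n$. In each slot every user contacts another user chosen uniformly at random. A contact carries at most one piece, and no user uploads more than one piece per slot. For $k\le n^{2-\gamma}$ with fixed $\gamma>0$, we show that the best completion time achievable with probability tending to one is
$$k+\log_2 n+\kappa\sqrt k+o(\sqrt k+\log n),$$
where $\kappa\approx0.623$ is an explicit constant. This time is achieved by a decentralized protocol without coding, in which users know $n$, $k$ and the slot number, and exchange short control messages with their current contacts. No protocol that is ignorant of future contacts does better, even with a central scheduler and network coding. With a free choice of partners the optimum is $k+\log_2 n+O(1)$, so $\kappa\sqrt k$ is the price of random contacts. Both pushes and pulls are needed: as $k\to\infty$, pushes alone take at least $k+(1-o(1))\sqrt{2k\log n}$ slots, and pulls alone take at least $(\frac e{e-1}-o(1))k$.

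## 1 Introduction

A peer-to-peer system divides a file into pieces so that users can start to upload before they have finished downloading. Suppose each of $n$ users can upload one piece per slot. If a scheduler may connect any two users, then $k$ pieces can be delivered from one source in $k-1+\lceil\log_2 n\rceil$ slots, and this is optimal [2, 3]. Unstructured networks replace the schedule by random contacts. This paper determines how much time is lost by doing so.

For a single piece, the question is answered by the classical work on rumor spreading [4–6]. For many pieces it was studied by Sanghavi, Hajek and Massoulié [1], whose model we adopt. Their protocol INTERLEAVE finishes in $9k+2(1+\epsilon)\log_2 n$ slots. Their protocol ADVOCATE has leading constant one, but it needs every user to start with a piece of its own, and it lets a user upload several pieces at once.

Fernandess and Malkhi [7] give another order-optimal protocol without coding. Gossip with random linear network coding was introduced in [8]. Haeupler [9] showed that it takes $\Theta(k+\log n)$ slots, by a method that also gives leading constants for large $k$. In the pull model of those papers a user answers all of its callers. For streaming, optimal rates are obtained in [10] with a state-dependent choice of partner. With random partners, Bonald et al. [11] obtain the optimal rate together with near-optimal delay for a typical piece.

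These results leave two questions open. *(1)* With random contacts and one upload per slot, how soon after $k+\log_2 n$ can the last user receive its last piece? *(2)* How much of the gap is due to decentralization or to the absence of coding? For $k\le n^{2-\gamma}$, and up to an error $o(\sqrt k+\log n)$, we show that the gap is $\kappa\sqrt k$ and that none of it is due to either cause.

Section 2 describes the model, and Section 3 states the results and the protocol. The lower bounds are proved in Section 4 and the upper bound in Section 5. Both bounds rest on one Gaussian recursion, which is analyzed in the appendix.

## 2 Framework

There are $n$ users. One of them, the source, starts with all $k$ pieces, and the others start with none. In each slot $t=1,2,\dots$ every user draws a *target* uniformly from the other $n-1$ users, independently of all other draws. The users whose target is $i$ are the *callers* of $i$, and $A_i(t)$ denotes their number. Each contact can carry at most one packet, in one of two ways:

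- *push:* the caller uploads to its target;
- *pull:* the target uploads to the caller.

Each user uploads at most one packet per slot, which is the *hard constraint* of [1]. Downloads are not limited. A packet received in slot $t$ can be used from slot $t+1$ on.

Our lower bounds hold for the following class of *protocols*. A packet has the size of one piece, and may be any function of the data held by its sender. The transmissions of slot $t$, and the functions used, may depend on the contacts of all users in slots $1,\dots,t$ and on independent randomness. They may not depend on future contacts or on the contents of the file. A user is *complete* when the data it holds determine the file. The *completion time* $T$ is the first time at which all users are complete.

Our upper bound uses much less. Packets are uncoded pieces. Users know $n$, $k$ and the slot number, and keep a few counters. At the start of a slot each user exchanges a bounded number of rounds of control messages with its target and its callers. This goes slightly beyond the two-sided selection of [1], because of the counters and because a user may coordinate its simultaneous downloads. As in [1], control messages take no time.

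Throughout, $\gamma\in(0,1)$ is fixed, $1\le k\le n^{2-\gamma}$, and
$$K=k+\log^2 n,$$
so that $\sqrt K$ has the order of $\sqrt k+\log n$. Logarithms without a base are natural. Limits are taken as $n\to\infty$, uniformly in $k$, and *with high probability* means with probability tending to one. The letter $Z$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$. We write $v^\pm=\max(\pm v,0)$, and $\mathrm{clip}(v;a,b)$ for the point of $[a,b]$ nearest to $v$.

## 3 Results: The Limit and a Protocol that Attains It

Let $\beta=\sqrt{2\log2}$ and $\nu=P[|Z|\le\beta]\approx0.761$. Let $\kappa\approx0.623$ be the unique solution of
$$E|Z+\kappa|=2\nu\kappa, \tag{1}$$
and set
$$T^*=k+\log_2 n+\kappa\sqrt k .$$

**Theorem 1** Let $k\le n^{2-\gamma}$ and $\epsilon>0$. For any protocol of Section 2, centralized or not and coded or not,
$$P\big[T\le T^*-\epsilon\sqrt K\big]\to0 .$$

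**Theorem 2** Let $k\le n^{2-\gamma}$ and fix an integer $r\ge2$. For the decentralized uncoded protocol CORRIDOR with parameter $r$, defined below,
$$P\big[T\le T^*+\tfrac6r\sqrt K\big]\to1 .$$

Since $r$ is arbitrary, the optimal completion time is $T^*+o(\sqrt k+\log n)$. In particular it is $(1+o(1))(k+\log_2 n)$ throughout this range of $k$. Random contacts therefore retain, asymptotically, the whole speedup from file splitting.

We first explain informally where $\kappa$ comes from. Call $t-\log_2 n$, minus the number of pieces a user holds at time $t$, the user's lag. The source emits one piece per slot, so lags are essentially nonnegative. If all users push useful pieces, each lag is a random walk with steps $1-A_i(t)$. Pulls can transfer receptions from one user to another, but we will see that each extra reception costs two receptions elsewhere.

Users with lag zero have to forgo receptions anyway. The best policy spends these on the users who lag most. This confines the lags to a corridor $[0,\beta\sqrt t]$, in which their density is Gaussian. The exchange rate of two for one forces $\varphi(\beta)=\varphi(0)/2$, which determines $\beta$. A final exchange at the same rate brings all lags to a common value, which is $\kappa\sqrt k$.

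The protocol uses a discrete version of this corridor. Let $Z_1,Z_2,\dots$ be independent standard normal variables, and define
$$X_0=0,\qquad W_j=X_{j-1}+Z_j,\qquad X_j=\mathrm{clip}(W_j;0,b_j).$$
The numbers $b_j$, and numbers $x_j$ for the final exchange, are the unique solutions of
$$EW_j^-=2E(W_j-b_j)^+,\qquad E(x_j-W_j)^+=2E(W_j-x_j)^+ . \tag{2}$$
We have $b_j>0$ because $EW_j\ge0$. Put $x_0=0$. The remaining parameters are
$$m=\lceil\log^2K\rceil,\quad \delta=m^{-6},\quad y=m^8,\quad \Delta=\lceil\sqrt K/m\rceil,\quad \omega=\lceil\sqrt K/m^5\rceil,$$
$$h=\lceil K/m^4\rceil,\qquad B=(\lfloor k/h\rfloor-2)^+,\qquad x=\lfloor\sqrt h\,x_B\rfloor .$$
Let $z_s=2^{s-1-\lfloor(s-1)/r\rfloor}$, and let $a$ be the least $s\ge1$ with $z_s\ge\delta n$. Put $\tau=a+k+x$ and $t_j=a+jh$. *Block* $j$ consists of the slots $t_{j-1}+1,\dots,t_j$. Finally, let
$$\xi_i(s,t)=\sum_{s<t'\le t}\big(1-A_i(t')\big).$$

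---

CORRIDOR:

**Tokens.** In slot $p\le k$ the source offers piece $p$ to its target and gives it a token for $p$. A user holding a token for $p$ in slot $p+s$ offers $p$ to its target. If $s<a$, it gives the target a token for $p$, and keeps its own unless $r$ divides $s$. If $s=a$, the token expires.

A user left with several tokens keeps only one, with the highest number. The source keeps none. The source and the token holders are called *carriers*. Piece $p$ is *mature* once slot $p+a$ has ended.

**Balances.** User $i$ sets $\Lambda_i(0)=0$. At the end of block $j\le B$ it computes
$$Y_i(j)=\Lambda_i(j-1)+\mathrm{clip}\big(\xi_i(t_{j-1},t_j);-\Delta,\Delta\big),$$
$$\Lambda_i(j)=\begin{cases}\mathrm{clip}\big(Y_i(j);0,\lfloor\sqrt h\,b_j\rfloor\big),&j<B,\\ x,&j=B,\end{cases}\qquad q_i(j)=\Lambda_i(j)-Y_i(j)+\omega .$$
It then overwrites its *balance* $w_i$, initially zero, with the *quota* $q_i(j)$. At the end of block $B+1$ it overwrites $w_i$ with zero.

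**Urgency.** If user $i$ holds $N_i(t)$ pieces after slot $t$, its *lag* is $L_i(t)=t-a-N_i(t)$. It is *urgent* in slot $t+1$ if $L_i(t)$ exceeds
$$u(t)=x+7\Delta+(\tau-t)/m .$$
A user that is neither urgent nor a carrier is *free*.

**Slots $t\le\tau$.**

1. Every carrier pushes.
2. An urgent non-carrier sends a pull request and does not push. A non-carrier that receives such requests serves one of them and does not push.
3. Free users $(i,j,l)$ form a *swap* if $w_i<0$, $w_j>0$, $w_l>0$, $i$ is the only caller of $j$, and $j$ is the only caller of $l$. Then $i$ pulls from $j$, and neither $i$ nor $j$ pushes. Each of the three balances moves one step toward zero.
4. All other users push.

**Slots $t>\tau$.** Every incomplete user sends a pull request. Every user that receives requests serves one of them.

**Piece selection.** Let $Q_i$ list the $y$ lowest-numbered mature pieces that $i$ lacks at the start of the slot, or all of them if there are fewer. User $i$ treats its uploaders one at a time. If the uploader offers a piece that $i$ neither holds nor has already taken, $i$ takes it. Otherwise $i$ takes a piece of $Q_i$ that the uploader holds and that has not yet been taken, if there is one.

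---

Swaps are disjoint, since a user with a positive balance is the second or the third member of a swap according to the sign of its only caller's balance. The second member has no urgent caller. It follows that no user uploads twice in a slot, and no contact is used twice. The longest control message is a list $Q_i$, whose size is polylogarithmic in $K$.

The three mechanisms have separate tasks. Tokens give every piece enough copies that almost every contact can be useful. Balances keep typical users close to the corridor. Urgent pulls protect the few users who are very unlucky.

The token rule is a truncated form of PRIORITY PUSH [1], and the union bound in Lemma 3 follows Phase III of the analysis of ADVOCATE. Helping the laggard, with a moving boundary in the limit, also solves Aldous's "Up the River" problem [12], where the budget and the objective are different.

The last theorem shows that neither direction of transfer can be dispensed with.

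**Theorem 3** Let $k\to\infty$ with $k\le n^{2-\gamma}$, and let $0<\epsilon<1$. For any protocol of Section 2, the following hold with high probability.

(i) If no user other than the source ever pushes, then $T\ge(1-\epsilon)\frac e{e-1}k$.

(ii) If no user ever pulls, then $T\ge k+(1-\epsilon)\sqrt{2k\log n}$.

Thus, when $k/\log n\to\infty$, CORRIDOR finishes before every push protocol, including push with network coding.

## 4 Lower Bounds

### 4.1 Tools

We use three standard facts, here and in Section 5.

**Chernoff bounds** [13]. Let $X$ be binomial with mean $\mu$. Then $P[X\ge v]\le2^{-v}$ for $v\ge6\mu$, and $P[X\le\mu/2]\le e^{-\mu/8}$. Also $P[|X-\mu|\ge v]\le2e^{-v^2/(3\mu')}$ for $\mu'\ge\max(\mu,v)$. By stochastic domination, the first two bounds apply to successive trials whose success probabilities, given the past, are bounded above or below respectively.

**McDiarmid's inequality** [14]. Suppose a function of $N$ independent variables changes by at most $c$ when one variable is changed. Then a deviation of at least $v$ from its mean, in a given direction, has probability at most $\exp(-2v^2/(Nc^2))$.

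**Normal approximation** [15]. A sum of independent centered variables $U_l$ with total variance $\sigma^2$ can be coupled with $\sigma Z$ at expected distance at most $\sigma^{-2}\sum_l E|U_l|^3$. Now $h-\xi_i(s,s+h)$ is binomial with parameters $(n-1)h$ and $1/(n-1)$. So for any $h\le(n-1)^2$ there is a coupling with
$$E\big|\xi_i(s,s+h)-\sqrt h\,Z\big|\le2 . \tag{3}$$

We measure a distribution of lags with the test functions
$$g_z(\ell)=\ell+(\ell-z)^+ .$$
Their slopes are 1 and 2, matching the exchange rate. For a function $G$ on $\mathbb R$ of at most linear growth, define $\mathcal PG(z)=EG(z+Z)$ and
$$\mathcal TG(z)=\begin{cases}\max\{\mathcal PG(z),\ \mathcal PG(0)/2\},&z\ge0,\\ \mathcal PG(0)-z,&z<0.\end{cases}$$
The operator $\mathcal T$ is monotone, and $\mathcal T(G-c)\ge\mathcal TG-c$ for constants $c\ge0$. Let $G_0(z)=z^-$ and $G_j=\mathcal TG_{j-1}$. The appendix proves the following.

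**Proposition 1**

(i) $G_j(z)=Eg_z(X_j)$. In particular, $G_j$ is nonnegative and nonincreasing.

(ii) $0\le x_j\le\kappa\sqrt j$.

(iii) $\liminf_{j\to\infty}G_j(\kappa\sqrt j)/\sqrt j\ge\kappa$.

### 4.2 General Protocols

We condition on the independent randomness of the protocol, so that the protocol is deterministic. Let $R_i(t)$ be the number of packets that user $i$ receives in slot $t$. Let $R_i(s,t)$ be the number it receives in slots $s+1,\dots,t$.

**Lemma 1** In every slot,
$$\sum_i\big(A_i(t)-R_i(t)\big)^+\ \ge\ 2\sum_i\big(R_i(t)-A_i(t)\big)^+ .$$

**Proof of Lemma 1:** User $i$ takes part in $A_i(t)+1$ contacts. If $R_i(t)>A_i(t)$, all of them carry a packet to $i$. Then $R_i(t)=A_i(t)+1$, and $i$ does not upload.

Let $V$ be the number of such users. At most $n-V$ packets are sent, and $\sum_iA_i(t)=n$. Hence
$$\sum_i(A_i(t)-R_i(t))^+-V=\sum_i(A_i(t)-R_i(t))\ge V .\qquad ∎$$

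**Lemma 2** Fix integers $s,d\ge0$. All but at most $2^d$ users $i$ have the following property: if $i$ is complete at a time $t\ge s+d$, then $k\le s+R_i(s+d,t)$.

**Proof of Lemma 2:** Let $D_0$ consist of the source. Obtain $D_l$ from $D_{l-1}$ by adding the users who receive a packet from $D_{l-1}$ in slot $s+l$. The hard constraint gives $|D_d|\le2^d$.

By induction on $l$, the data of a user outside $D_l$ at time $s+l$ are a function of the at most $s$ packets that the source sent by time $s$. So for $i\notin D_d$, the data of $i$ at time $t$ are a function of at most $s+R_i(s+d,t)$ packets. By counting, fewer than $k$ packets cannot determine the file. ∎

Taking $s=k-1$ and $t=s+d$ gives the known bound $T\ge k-1+\log_2 n$.

**Proof of Theorem 1:** In this proof the symbols $B,h,t_j,x,L_i$ have local meanings. Let $T_0=\lfloor T^*-\epsilon\sqrt K\rfloor$. We may assume $T_0\ge k-1+\log_2 n$, so that $\kappa\sqrt k\ge\epsilon\sqrt K-1$. By Proposition 1(iii), fix a constant $B\ge1$ with
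$$G_B(\kappa\sqrt B)\ge(\kappa-\epsilon/4)\sqrt B . \tag{4}$$
Set
$$d=\lfloor\log_2(n/K)\rfloor^+,\quad h=\lceil(T_0-d)/B\rceil,\quad\sigma=\sqrt h,\quad t_j=d+jh,\quad x=\kappa\sqrt k-\tfrac\epsilon2\sqrt K .$$
Then $t_B\ge T_0$ and
$$-1\le Bh-k\le\kappa\sqrt k-\epsilon\sqrt K+\log_2K+B+1 .$$
Hence $\sigma\sqrt B=\sqrt k+O(1)\to\infty$. For large $n$ we also have $Bh-k\le x$ and $0\le x/\sigma\le\kappa\sqrt B$.

Define $L_i(0)=0$ and $L_i(j)=\big(L_i(j-1)+h-R_i(t_{j-1},t_j)\big)^+$ for $1\le j\le B$. Then $0\le L_i(j)\le Bh$. Let
$$F_j(z)=\frac1n\sum_i g_z\big(L_i(j)/\sigma\big).$$
We bound $F_B(x/\sigma)$ from below with high probability, and from above on the event $T\le T_0$.

*The bound from below.* Fix $j$. Let $U_i$ and $V_i$ be the sums of $(A_i(t)-R_i(t))^+$ and of $(R_i(t)-A_i(t))^+$ over $t_{j-1}<t\le t_j$. Then
$$L_i(j)\ge L_i(j-1)+\xi_i(t_{j-1},t_j)+U_i-V_i .$$
The slopes of $g_v$ lie in $[1,2]$, so $g_v(\ell+U_i-V_i)\ge g_v(\ell)+U_i-2V_i$. By Lemma 1, $\sum_i(U_i-2V_i)\ge0$. Therefore, for every $v$,
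$$\sigma F_j(v/\sigma)\ \ge\ \frac1n\sum_i g_v\big(L_i(j-1)+\xi_i(t_{j-1},t_j)\big). \tag{5}$$

The values $L_i(j-1)$ are determined by the contacts up to time $t_{j-1}$. Condition on these contacts. By (3), the right side of (5) has mean at least $\sigma\,\mathcal PF_{j-1}(v/\sigma)-4$. It depends on $nh$ targets, each of which changes it by at most $4/n$. So it falls more than $\sigma n^{-1/4}$ below its mean with probability at most $e^{-\sqrt n/8}$.

Take a union bound over $j\le B$ and the integers $v\in[0,Bh]$. The function $F_j$ is 1-Lipschitz and is constant beyond $Bh/\sigma$, while $\mathcal PF_{j-1}$ is nonincreasing. Hence, with high probability, for all $j\le B$,
$$F_j\ge\mathcal PF_{j-1}-\eta\ \text{ on }[0,\infty),\qquad\text{where }\eta=n^{-1/4}+5/\sigma\to0 .$$
Because $L_i(j)\ge0$, we also have $F_j\ge F_j(0)/2$ everywhere, and $F_j(z)=F_j(0)-z$ for $z<0$. Thus $F_j\ge\mathcal TF_{j-1}-\eta$ on $\mathbb R$. Since $F_0=G_0$, induction gives $F_B\ge G_B-B\eta$. By (4) and the monotonicity of $G_B$,
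$$\sigma F_B(x/\sigma)\ \ge\ (\kappa-\epsilon/4)\sqrt k-o(\sqrt K)\ \ge\ x+\tfrac\epsilon4\sqrt K-o(\sqrt K). \tag{6}$$

*The bound from above.* Suppose $T\le T_0$. Unrolling the recursion gives
$$L_i(B)=\max_{0\le j\le B}\big[(B-j)h-R_i(t_j,t_B)\big].$$
Apply Lemma 2 with $s=jh$ for each $j$. All but $(B+1)2^d$ users have $L_i(B)\le Bh-k\le x$, and hence $g_x(L_i(B))\le x$. The others have $g_x(L_i(B))\le2Bh=O(K)$. Since $2^d\le1+n/K$,
$$\sigma F_B(x/\sigma)\le x+O(1+K/n)=x+o(\sqrt K).$$
This contradicts (6) for large $n$. So $P[T\le T_0]\to0$. ∎

### 4.3 Protocols that Only Pull or Only Push

**Proof of Theorem 3:** Every user other than the source must receive at least $k$ packets.

(i) A user other than the source can upload only in a slot in which it has a caller. By McDiarmid's inequality, at most $(1-1/e+o(1))nt$ packets are then sent in $t$ slots, with high probability. For $t=\lfloor(1-\epsilon)\frac e{e-1}k\rfloor$ this is less than $(n-1)k$.

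(ii) Let $t=k+\lfloor(1-\epsilon)\sqrt{2k\log n}\rfloor$. By time $t$ a user has received at most as many packets as calls. Its number of calls $C$ is binomial with parameters $N=(n-1)t$ and $\pi=1/(n-1)$.

For $1\le j<t$, Stirling's formula [16, Lemma 4.7.1] gives $P[C=j]\ge(8j)^{-1/2}e^{-NI}$, where
$$I=\int_{j/N}^{\pi}\frac{v-j/N}{v(1-v)}\,dv\le\frac{(t-j)^2}{2jN(1-\pi)} .$$
Summing over $k-\sqrt k\le j<k$ gives $P[C<k]\ge n^{-(1-\epsilon)^2-o(1)}$.

The numbers of independently thrown balls in different bins are negatively associated [17]. So the probability that all $n-1$ users receive at least $k$ calls is at most $(1-P[C<k])^{n-1}$, which tends to zero. ∎

## 5 The CORRIDOR Protocol

This section proves Theorem 2. We fix $r$, take $n$ large, and put
$$\rho=\frac1{m^3\sqrt K}.$$
We repeatedly use two facts: $K\to\infty$, and every fixed power of $m$ is both $o(\sqrt K)$ and $o(n/\sqrt K)$. The definitions and Proposition 1(ii) give
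$$a\le2+\tfrac r{r-1}\log_2n,\quad x\le\kappa\sqrt k,\quad\tau\le3K,\quad B\le m^4,\quad B\omega\le2\Delta,\quad B\Delta\le2m^3\sqrt K .$$
Also $\tau-t_B\le4h$, and if $B\ge1$ then $t_{B+1}\le a+k-h$.

### 5.1 Tokens and Quotas

There are at most $z_s$ tokens for $p$ at the start of slot $p+s$. The sequence $z_s$ takes each power of two at most twice, so $\sum_{s'\le s}z_{s'}\le4z_s$. Since $z_a\le2\delta n$, there are never more than $9\delta n$ carriers.

A token is held for at most $r$ slots. So consider a user other than the source, and an interval of slots. If the user is called by a carrier in $c$ of these slots, then
$$\text{it is a carrier in at most } r(1+c) \text{ slots of the interval.} \tag{7}$$

**Lemma 3** With high probability, the following hold at all times.

(i) Every mature piece is held by at least $\delta n/4$ users.

(ii) For every set $Q$ of $y$ mature pieces, all but at most $\rho n$ users hold at least $m$ pieces of $Q$.

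**Proof of Lemma 3:** Fix $p$, and let $n_s$ be the number of tokens for $p$ at the start of slot $p+s$. Then $n_1=1$.

In slot $p+s$ with $1\le s<a$, consider the source and the holders of tokens numbered $p$ or higher. There are at most $5z_s$ of these users. Reveal their targets one at a time. Call a target a *collision* if it is one of these users or equals an earlier target. Each target is a collision with conditional probability at most $10z_s/n$.

Let $c_s$ be the number of collisions. At most $c_s$ tokens for $p$ are discarded because they reach the source or meet another token. So $n_{s+1}\ge n_sz_{s+1}/z_s-c_s$, and
$$\frac{n_a}{z_a}\ge1-\sum_{s<a}\frac{c_s}{z_{s+1}} .$$

First consider the $s$ with $z_s\le n^{\gamma/8}$. They involve at most $20n^{\gamma/8}$ targets in all, so two or more collisions occur with probability $O(n^{\gamma/2-2})$. A single collision contributes at most $1/2$ to the sum, since $z_{s+1}\ge2$.

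For each remaining $s$ we have $c_s\le300z_s^2/n+\log^2n$, except with probability $2^{-\log^2n}$. These $s$ then contribute at most $2400\delta+4n^{-\gamma/8}\log^2n\le1/4$.

A union bound over the $k\le n^{2-\gamma}$ pieces shows that, with high probability, $n_a\ge\delta n/4$ for every piece. Holders of a token for $p$ hold $p$, so (i) follows.

For (ii), fix a set $Q'$ of $m^7$ pieces and a set $U$ of $v=\lceil\rho n/m\rceil$ users. Consider the event that, for every $p\in Q'$, at least $\delta n/4$ tokens for $p$ are present in slot $p+a$, and no member of $U$ holds $p$ after that slot. These slots are distinct. In each of them the token holders must lie outside $U$, and their targets must avoid $U$. Conditioning slot by slot, the event has probability at most
$$(1-v/n)^{m^7\delta n/4}\le e^{-mv/4}.$$
The number of pairs $(Q',U)$ is at most
$$\exp\big(m^7\log k+v\log(em/\rho)\big)=e^{o(mv)},$$
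because $v\ge n/(m^4\sqrt K)$ and $\log(em/\rho)=O(\log K)$.

So, with high probability, for every set of $m^7$ mature pieces at most $\rho n/m$ users hold none of them. Splitting $Q$ into $m$ such sets gives (ii). ∎

We turn to the quotas. For $1\le j\le B$, the definitions give
$$-\Delta\le Y_i(j)\le B\Delta,\qquad 0\le\Lambda_i(j)\le x+B\Delta,\qquad -B\Delta\le q_i(j)\le x+\Delta+\omega\le\sqrt K . \tag{8}$$
Let $\psi(w)=w^+-2w^-$. A swap leaves $\sum_i\psi(w_i)$ unchanged. The next lemma shows that this sum starts out large, so that positive balances never run out.

**Lemma 4** With high probability, for all $1\le j\le B$,
$$\sum_i\psi(q_i(j))\ge n\omega/2 . \tag{9}$$

**Proof of Lemma 4:** Fix $i$. By (3), and since $\Delta/\sqrt h\ge m/2$, the clipped increment of block $j$ can be coupled with $\sqrt hZ_j$ at expected distance at most 3. We do this independently for each block. Clipping is 1-Lipschitz, and each rounding costs at most 1. Hence
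$$E|Y_i(j)-\sqrt hW_j|\le4j,\qquad E|\Lambda_i(j)-\sqrt hX_j'|\le4j,$$
where $X'_j=X_j$ for $j<B$ and $X'_B=x_B$.

Equations (2) say that $E\psi(X_j'-W_j)=0$. The function $\psi$ is positively homogeneous with slopes in $[1,2]$. Therefore
$$E\psi(q_i(j))\ge\omega-16B\ge3\omega/4 .$$

The sum in (9) depends on at most $nk$ targets. Changing one target changes the quotas of two users by at most 2 each, and so changes the sum by at most 8. By McDiarmid's inequality, (9) fails with probability at most $\exp(-n/(512m^{10}))$. A union bound over $j$ completes the proof. ∎

### 5.2 Typical Users

User $i$ is *hungry* in a slot if $|Q_i|=y$. After slot $t-1$, it lacks at least $L_i(t-1)-(t-1-a-k)^+$ mature pieces. So urgent users are hungry, and
$$\text{if $i$ is not hungry in slot $t$, then }L_i(t)\le y+(t-a-k)^+ . \tag{10}$$
The source is never urgent.

A user *suits* $i$ if it holds at least $m$ pieces of $Q_i$. If $c\le m$ of the uploaders to $i$ suit it, then $i$ gains at least $c$ pieces in the slot. Indeed, a suitable uploader delivers nothing only if $i$ has already taken $m$ pieces.

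A slot is *spoiled* for $i$ if $i$ is hungry and at least one of the following occurs:

- its target or one of its callers does not suit it;
- one of its callers is urgent, or is called by an urgent user.

A slot $t\le\tau$ is *regular* if, at its start, the statement of Lemma 3(ii) holds, (9) holds for the quotas issued so far, and at most $\rho n$ users are urgent. Regularity is determined by the past.

**Lemma 5** Condition on the past at the start of a regular slot.

(i) The slot is spoiled for a given user with probability at most $5\rho$.

(ii) A free user with a negative balance joins a swap with probability at least $m^{-11}$.

**Proof of Lemma 5:** (i) There are four causes: an unsuitable target, an unsuitable caller, an urgent caller, and a caller that is called by an urgent user. By a union bound, each has probability at most $\rho n/(n-1)$.

(ii) A negative balance can exist only in blocks $2,\dots,B+1$. There (9) gives $\sum_jw_j^+\ge\sum_j\psi(w_j)\ge n\omega/2$. By (8), at least $n/(2m^5)$ balances are positive. At most $(9\delta+\rho)n$ users are not free, so at least $1+n/(3m^5)$ free users have positive balances.

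Let $i$ be the given user, and let $(j,l)$ be an ordered pair of distinct free users with positive balances. Then $(i,j,l)$ is a swap with probability at least
$$(n-1)^{-2}\Big(1-\frac2{n-1}\Big)^{n-2}\ge\frac1{8n^2}.$$
These events are disjoint, so their union has probability at least $1/(72m^{10})\ge m^{-11}$. ∎

Call a user $i$ other than the source *typical* if it satisfies the following conditions.

- **(T1)** $A_i(t)<m$ for all $t\le\tau$. Also $|\xi_i(s,t)|\le\Delta$ whenever $s\le t\le\tau$ and $t-s\le4h$.
- **(T2)** At most $\Delta/m$ regular slots are spoiled for $i$.
- **(T3)** In each of the blocks $2,\dots,B+1$, it is called by a carrier in at most $h/(4r)$ slots.
- **(T4)** Each of these blocks has fewer than $h/2$ regular slots at whose start $i$ is free with a negative balance.

**Lemma 6** With high probability, at most $\rho n$ users other than the source are not typical.

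**Proof of Lemma 6:** We bound the probability that a given user violates each condition, using the Chernoff bounds.

Condition (T1) fails with probability at most $\tau/m!+2\tau^2e^{-\Delta^2/(12h)}$, and $\Delta^2/h\ge m^2/2$.

Condition (T2) fails with probability at most $2^{-\Delta/m}$, by Lemma 5(i) and because $\Delta/m\ge30\rho\tau$.

Condition (T3) fails with probability at most $B2^{-h/(4r)}$, because in each slot a carrier calls $i$ with conditional probability at most $10\delta$.

Suppose (T4) fails in some block. By (8), the first $\lceil h/2\rceil$ slots in question produce at most $B\Delta$ swaps for $i$, and $B\Delta\le h/(4m^{11})$. By Lemma 5(ii), this happens with probability at most $Be^{-h/(16m^{11})}$.

The total is $O(K^2e^{-m})=o(\rho)$. Markov's inequality gives the lemma. ∎

**Lemma 7** Let $t\le\tau$, and suppose slots $1,\dots,t$ are regular. Then every typical user $i$ has $L_i(t)\le u(t)$.

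**Proof of Lemma 7:** For $t\le a$ we have $L_i(t)\le0$. For $t\ge a$, let $j$ be the largest index in $\{0,\dots,B\}$ with $t_j\le t$. Let $S(t)$ count the slots up to $t$ that are spoiled for $i$. Let $w_i(t)$ be the balance after slot $t$, including any overwriting. Define
$$M(t)=\Lambda_i(j)+j\omega+\xi_i(t_j,t)+mS(t)+y+2\Delta .$$
We prove by induction on $t\ge a$ that
$$L_i(t)+w_i(t)\le M(t). \tag{11}$$

We first check that (11) implies the lemma at time $t$. By (T1) and (T2), it gives
$$L_i(t)\le\Lambda_i(j)+w_i(t)^-+7\Delta .$$
If $B=0$ or $t\ge t_{B+1}$, the right side is $x+7\Delta\le u(t)$. Otherwise $\tau-t\ge h$, and by (8) the right side is at most $x+2B\Delta+7\Delta$. This is again at most $u(t)$, since $2B\Delta\le h/m$.

Inequality (11) is clear at $t=a$. Assume it holds before time $t$. Then $i$ has not been urgent in any slot up to and including $t$.

*Case 1: $i$ is not hungry in slot $t$.* By (10), it suffices to show $M(t)-w_i(t)\ge y+(t-a-k)^+$.

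If $w_i(t)\le0$, then $M(t)-w_i(t)\ge\Lambda_i(j)+y$. This suffices, because $\Lambda_i(j)\ge0$ always, and $\Lambda_i(j)=x\ge t-a-k$ when $t>a+k$.

If $w_i(t)>0$, then $j\ge1$ and $t\le a+k$. Also $w_i(t)\le q_i(j)\le\Lambda_i(j)+\Delta+\omega$. Hence $M(t)-w_i(t)\ge y$.

*Case 2: $i$ is hungry in slot $t$.* Let $w'$ be its balance at the end of the slot, before any overwriting. Put $c=A_i(t)+w'-w_i(t-1)$. By (T1), $c\le m$.

Suppose the slot is not spoiled. A caller of $i$ then fails to push only if it is the first or second member of a swap. In that case $i$ belongs to the same swap, has exactly one caller, and loses one unit of balance. If instead the balance of $i$ rises, its target is an additional uploader. So $i$ has $c$ uploaders, all of them suitable, and it gains at least $c$ pieces.

In a spoiled slot it gains at least $0\ge c-m$ pieces. In both situations,
$$L_i(t)+w'\le M(t-1)+1-A_i(t)+m\big(S(t)-S(t-1)\big). \tag{12}$$
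If no overwriting occurs at time $t$, this is (11).

Otherwise $t=t_l$ with $1\le l\le B+1$, and we claim that $w'\ge0$. For $l=1$ the balance is still zero. For $l\ge2$, if $w'<0$, the balance was negative throughout block $l$. By (T3) and (7), user $i$ was a carrier in at most $r+h/4\le h/2$ slots of that block. It was never urgent, so this contradicts (T4).

If $l\le B$, then by (T1) the increment in $Y_i(l)$ is not clipped. So the right side of (12) equals $M(t)-q_i(l)=M(t)-w_i(t)$. If $l=B+1$, it equals $M(t)$, and $w_i(t)=0$. Since $w'\ge0$, (11) follows in both cases. ∎

Suppose the events of Lemmas 3, 4 and 6 occur. If slots $1,\dots,t$ are regular and $t<\tau$, then by Lemma 7 at most $\rho n$ users are urgent in slot $t+1$. So that slot is regular too. Hence, with high probability, *all slots up to $\tau$ are regular*.

At time $\tau$, user $i$ lacks $L_i(\tau)-x$ pieces. So on this event every typical user lacks at most $7\Delta$ pieces at time $\tau$.

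### 5.3 The Slowest User

**Lemma 8** With high probability, at time $\tau$ every user lacks at most
$$D=7\Delta+r+2+\lceil(\log n)/r\rceil$$
pieces.

**Proof of Lemma 8:** Fix a user $i$ other than the source. Let $I_t$ indicate that at least one of the following occurs in slot $t$:

- the slot is spoiled for $i$;
- a carrier calls $i$;
- the target of $i$ is a carrier, or is called by an urgent user other than $i$.

Let $J_t$ indicate that $A_i(t)\ge1$. In a regular slot, given the past, $P[I_t=1]\le20\delta$ and $P[J_t=1]\ge1/2$.

Suppose $i$ is urgent and $I_t=0$. Then $i$ is hungry and belongs to no swap, so all its callers push to it and suit it. If $i$ is not a carrier, its target also serves it and suits it. Put $E_t=L_i(t)-u(t)$. It follows that in every slot in which $i$ is urgent,
$$E_t-E_{t-1}\le\frac1m-J_t+2I_t+\mathbf 1\{i\text{ is a carrier in slot }t\}.$$

If $E_\tau>0$, let $s$ be the first time such that $E_t>0$ for all $t\in[s,\tau]$. Then $s\ge1$ and $E_s\le2$, and $i$ is urgent in slots $s+1,\dots,\tau$. By (7),
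$$E_\tau\le2+r+\sum_{t=s+1}^\tau V_t,\qquad\text{where }V_t=\frac1m-J_t+(r+2)I_t .$$
In a regular slot, given the past,
$$Ee^{2rV_t}\le e^{2r/m}\Big(\frac{1+e^{-2r}}2+20\delta e^{2r(r+2)}\Big)\le\frac34 .$$
So for fixed $s$, the probability that all slots are regular and $\sum_{t=s+1}^\tau V_t\ge(\log n)/r$ is at most $(3/4)^{\tau-s}n^{-2}$. Summing over $s$ and $i$ gives at most $4/n$.

Since $i$ lacks $E_\tau+7\Delta$ pieces at time $\tau$, the lemma follows. ∎

### 5.4 Completion

**Proof of Theorem 2:** Condition on a history up to time $\tau$ in which the events of Lemmas 3, 4, 6 and 8 occur. All pieces are now mature.

A pull by $i$ succeeds if its target holds a piece of $Q_i$ and has no other caller. Given the target, the second event has probability at least $1/e$. By Lemma 3, a hungry user therefore succeeds with probability at least $1/3$. Any incomplete user succeeds with probability at least $\delta/11$.

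A typical user lacks at most $7\Delta$ pieces. It ceases to be hungry within $42\Delta$ slots, except with probability $e^{-\Delta}$. Since $\delta\Delta/11\ge2y$, it then completes within $\Delta$ more slots, except with probability $e^{-\delta\Delta/88}$. Both probabilities are $o(\rho)$. By Markov's inequality, with high probability at most $2\rho n$ users are incomplete at time $\tau+43\Delta$.

From then on, a pull fails only if the target is incomplete or is called by another incomplete user. This has probability at most $4\rho$. A user that is still incomplete after $2D$ further slots has failed at least $D$ times. The probability of this is at most
$$4^D(4\rho)^D\le n^{-2},$$
because $D\ge(\log n)/r$ and $\rho\to0$. By a union bound over users, with high probability
$$T\le\tau+43\Delta+2D\le T^*+\frac{\log_2n}{r-1}+\frac{2\log n}r+57\Delta+2r+8\le T^*+\frac6r\sqrt K .\qquad ∎$$

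## 6 Discussion

For uniform random contacts, hard upload constraints and $k\le n^{2-\gamma}$, we have

- determined the optimal completion time up to $o(\sqrt k+\log n)$,
- shown that neither coding nor central scheduling improves it at this precision, and
- shown that protocols using only pushes or only pulls are slower when $k/\log n\to\infty$.

The parameters of CORRIDOR were chosen to simplify the proof, and the estimates take effect only for extremely large networks. We make no claim about its performance at practical sizes.

Several questions remain. The proof of Theorem 1 uses the fact that future contacts are unknown, and we do not know the constant when they are revealed in advance. Lemma 1 fails under soft constraints, and also when a contact may carry a piece in each direction, so those models need a separate second-order analysis. The range $k\ge n^2$ is also open, as is the case of the small fixed contact lists simulated in [1].

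## 7 Appendix: Proof of Proposition 1

**Part (i).** The claim holds for $j=0$. Assume it for $j-1$. Then $Eg_z(W_j)=\mathcal PG_{j-1}(z)$.

Put $\mu=E(W_j-b_j)^+$. By (2), $EX_j=EW_j+\mu$. For $0\le z\le b_j$ we have $E(X_j-z)^+=E(W_j-z)^+-\mu$. Hence
$$Eg_z(X_j)=\mathcal PG_{j-1}(z)\qquad\text{for }0\le z\le b_j .$$
Also, $Eg_z(X_j)$ equals $2EX_j-z$ for $z\le0$, and equals $EX_j$ for $z\ge b_j$. In particular,
$$\mathcal PG_{j-1}(b_j)=EX_j=\mathcal PG_{j-1}(0)/2 .$$
Since $\mathcal PG_{j-1}$ is nonincreasing, $Eg_z(X_j)=\mathcal TG_{j-1}(z)$ for all $z$.

**The self-similar solution.** For $t>0$ let
$$\tilde H_t(z)=\nu^{-1}E|z+\sqrt tZ|-z .$$
This function solves the heat equation $\partial_t\tilde H=\frac12\partial_z^2\tilde H$, and $\mathcal P\tilde H_t=\tilde H_{t+1}$. Its slope is $\nu^{-1}(2\Phi(z/\sqrt t)-1)-1$, which equals $-1$ at $z=0$ and $0$ at $z=\beta\sqrt t$. Its second derivative lies in $[0,2/\sqrt t]$. Since $\varphi(\beta)=\varphi(0)/2$,
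$$\tilde H_t(\beta\sqrt t)=2\sqrt t\,\varphi(\beta)/\nu=\tilde H_t(0)/2 .$$
So the function
$$H_t(z)=\begin{cases}\tilde H_t(0)-z,&z<0,\\ \tilde H_t(z),&0\le z\le\beta\sqrt t,\\ \tilde H_t(0)/2,&z>\beta\sqrt t\end{cases}$$
is continuously differentiable and nonincreasing in $z$. As $t\downarrow0$ it tends uniformly to $H_0=G_0$. By (1), and since $\kappa<\beta$, we have $H_t(\kappa\sqrt t)=\kappa\sqrt t$. Taylor's theorem gives
$$H_t(z)\ge\tilde H_t(z)-\frac{(z^-)^2+((z-\beta\sqrt t)^+)^2}{\sqrt t}\qquad\text{for all }z, \tag{13}$$
$$H_t(z)\le\frac{H_t(0)}2+\frac{((\beta\sqrt t-z)^+)^2}{\sqrt t}\qquad\text{for }z\ge0 . \tag{14}$$

**Part (ii).** The quantity $\partial_tH-\frac12\partial_z^2H$ vanishes in the middle region and is positive in the other two. Since $H$ is continuously differentiable, the boundaries contribute nothing. So $s\mapsto EH_s(z+\sqrt{t+1-s}\,Z)$ is nondecreasing on $[t,t+1]$, which gives $\mathcal PH_t\le H_{t+1}$.

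It follows that $\mathcal TH_t\le H_{t+1}$, and by induction $G_j\le H_j$. By (2), for $j\ge1$ the number $x_j$ is the fixed point of $z\mapsto Eg_z(W_j)=\mathcal PG_{j-1}(z)$. This function is nonnegative and nonincreasing. At $z=\kappa\sqrt j$ it is at most $H_j(\kappa\sqrt j)=\kappa\sqrt j$. Hence $0\le x_j\le\kappa\sqrt j$.

**Part (iii).** Fix $\lambda\in(0,1)$, and choose $j_0$ with $(1-\lambda)\sqrt{j_0}\ge2$. Define
$$c_{j_0}=8+H_{j_0}(0),\qquad c_{j+1}=c_j+E\big((Z-j^{1/4})^+\big)^2 .$$
This sequence is bounded. We prove that for all $j\ge j_0$,
$$G_j\ge\lambda H_j-c_j\quad\text{on }[0,\infty). \tag{15}$$
Evaluating at $\kappa\sqrt j$, and letting $j\to\infty$ and then $\lambda\to1$, gives (iii).

For $j=j_0$, (15) holds because $G_{j_0}\ge0$. Assume it holds for $j$. Both $G_j$ and $H_j$ have slope $-1$ on the negative axis, so for all real $v$,
$$G_j(v)\ge\lambda H_j(v)-c_j+(1-\lambda)v^- . \tag{16}$$

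We also need a bound on Gaussian overshoots. The normal density is log-concave, so $E[Z-s\mid Z>s]\le E[Z\mid Z>0]\le1$ for $s\ge0$. Hence, for $z\ge0$,
$$E\big((z+Z)^-\big)^2=2\int_z^\infty E(Z-s)^+\,ds\le2\int_z^\infty P[Z>s]\,ds=2E(z+Z)^- . \tag{17}$$

First let $0\le z\le\beta\sqrt j-j^{1/4}$. This range contains $0$. Put $v=z+Z$ in (16), apply (13), and take expectations. By (17) and the choice of $j_0$, the term $(1-\lambda)Ev^-$ is at least $E(v^-)^2/\sqrt j$. The other error term in (13) contributes at most $c_{j+1}-c_j$. Therefore
$$G_{j+1}(z)\ge\mathcal PG_j(z)\ge\lambda\tilde H_{j+1}(z)-c_{j+1}=\lambda H_{j+1}(z)-c_{j+1}.$$

Now let $z>\beta\sqrt j-j^{1/4}$. Then $\beta\sqrt{j+1}-z\le2j^{1/4}$, so (14) gives $H_{j+1}(z)\le H_{j+1}(0)/2+4$. Using the bound just proved at $0$, and $c_{j+1}\ge8$,
$$G_{j+1}(z)\ge\frac{G_{j+1}(0)}2\ge\frac{\lambda H_{j+1}(0)-c_{j+1}}2\ge\lambda H_{j+1}(z)-4-\frac{c_{j+1}}2\ge\lambda H_{j+1}(z)-c_{j+1}.$$
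This proves (15) for $j+1$. ∎
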